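# Punctured Local Weighting for Censored Quantile Regression with Randomly Rough Hazards

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a censored regression model is linear at one quantile level only, the survival and censoring laws remain nonparametric functions of the covariates. Existing root-$n$ theory for this model asks for more smoothness as the number $d$ of covariates grows, and in the worst case this is unavoidable. We show that the requirement disappears when the roughness of either law is suitably random. Suppose that the covariate density and both hazards are bounded above and below, and that the hazards are Hölder continuous of a known order $\kappa>0$, however small. One law is otherwise arbitrary. The other is a single realization of a random field whose conditional mean inside a small cube, given the field outside, is sufficiently smooth. The distribution of this field is unknown and is not modelled. Smooth functions of rough Matérn fields qualify, as do nonstationary random wavelet series. For every fixed $d$ we construct an explicit estimator that is root-$n$ consistent, asymptotically normal and efficient for almost every realization. It iterates local polynomial corrections over punctured neighbourhoods of growing radius. Without the randomness condition, no estimator converges uniformly faster than $n^{-4\kappa/d}$. The results are asymptotic, and the constants are large.

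**Key Words:** Curse of dimensionality; Double robustness; Quantile regression; Random censoring; Random field; Semiparametric efficiency.

## 1 Introduction

Let $T_i\ge0$ be a survival time, $C_i\ge 0$ a censoring time and $z_i\in[0,1]^d$ a covariate vector, and put $x_i=(1,z_i^T)^T$. The data are $n$ independent copies of $(z_i,Y_i,\delta_i)$, where
$$Y_i=\min(T_i,C_i),\qquad \delta_i=I(T_i\le C_i).\tag{1}$$
We suppose that $T_i$ and $C_i$ are independent given $z_i$, and that at one level $\tau\in(0,1)$,
$$P(T_i\le x_i^T\beta_0\mid z_i)=\tau.\tag{2}$$
The aim is inference on $\beta_0$.

Earlier methods for censored quantiles add structure to (2). Ying, Jung and Wei (1995) take the censoring law to be free of the covariates. Portnoy (2003) and Peng and Huang (2008) require linearity at all levels below $\tau$. Wang and Wang (2009) dispensed with both restrictions by combining Efron's (1967) redistribution of mass with a local Kaplan–Meier estimator. Their expansion of that estimator is the one for a single continuous covariate, and assumes two derivatives. Later work on model (2) also relies on nonparametric smoothing or dimension reduction; see Leng and Tong (2013), Wang, Zhou and Li (2013), and De Backer, El Ghouch and Van Keilegom (2020).

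General semiparametric theory suggests that smoothness proportional to $d$ is the price of this generality. Doubly robust estimators need a product of two nuisance errors to be $o_p(n^{-1/2})$ (Westling et al., 2024). In missing data problems, higher-order influence functions and undersmoothing lower the requirement, at best, to Hölder exponents that sum to $d/2$ (Robins et al., 2008; Newey and Robins, 2018). No uniform result goes further (Robins and Ritov, 1997; Robins et al., 2009).

These lower bounds make the fine oscillations of the two nuisance functions coincide. Ritov et al. (2014, Section 3.2) and Linero (2021) observe that independent priors make such alignment improbable, and Janzing and Schölkopf (2010) propose independence of mechanisms as a general principle. It is natural to ask whether the curse of dimensionality in (2) survives when the oscillations are unrelated but their distribution is unknown. Cancellation in the leading bias term does not settle this. The product-limit map is nonlinear, and even powers of a centred oscillation do not average to zero. When $\kappa/d$ is small, many such powers exceed $n^{-1/2}$.

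We construct an estimator that removes all of these terms. Besides boundedness and Hölder continuity of some positive order, it needs one of the two laws to be a realization of a random field with smooth conditional means in holes (assumption A3). The result has three main features. First, the realized hazards need no derivatives in any dimension, and the semiparametric information bound is attained. Second, the estimator uses no prior, covariance model or stationarity, and is not told which law is the random one. Third, every sufficiently bounded Hölder pair of laws is covered after almost every change of signs of the fine wavelet coefficients of the censoring density (Corollary 1). To our knowledge, no earlier estimator for model (2) has these properties below the $d/2$ threshold.

Section 2 defines the estimator. Section 3 states its large sample theory and a contrasting lower bound. Section 4 gives examples and Section 5 discusses limitations. Proofs are in the Appendix.

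## 2 The proposed method

### 2.1 Background

Write $S(t|z)=P(T>t|z)$ and $G(t|z)=P(C>t|z)$, with hazards $\lambda$ and $\gamma$. Time is scaled so that only $t\in[0,1]$ matters. Given pilot hazards $\tilde\lambda(t),\tilde\gamma(t)$ with survival functions $\tilde S,\tilde G$, define
$$
A_i^0(t)=\int_0^{t\wedge Y_i}\frac{\tilde\lambda}{\tilde S\tilde G}\,ds-\frac{\delta_iI(Y_i\le t)}{(\tilde S\tilde G)(Y_i)},\qquad
U_i^0(t)=\int_0^{t\wedge Y_i}\frac{\tilde\gamma}{\tilde S\tilde G}\,ds-\frac{(1-\delta_i)I(Y_i\le t)}{(\tilde S\tilde G)(Y_i)}.\tag{3}
$$
Then $\tilde S(t)\{1+A_i^0(t)\}$ is the doubly robust substitute for $I(T_i>t)$; see Rubin and van der Laan (2007). For $\tilde\gamma=0$ it reduces to redistribution of mass.

Let $a_i=S(\cdot|z_i)/\tilde S-1$ and $u_i=G(\cdot|z_i)/\tilde G-1$ be the relative errors of the pilots. Since $da_i=(1+a_i)(\tilde\lambda-\lambda)\,dt$, and similarly for $u_i$, the means for fixed pilots and covariates are
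$$EA_i^0=a_i+\int u_i\,da_i,\qquad EU_i^0=u_i+\int a_i\,du_i.\tag{4}$$
An integral without limits denotes the process $t\mapsto\int_{(0,t]}$. The task is to remove the two product terms in (4).

### 2.2 Punctured local weighting

The inputs are a Hölder order $\kappa\in(0,1)$, a bound $B>1$ and a compact parameter set $\mathcal B$ on which $x^Tb\in[t_0,1]$ for all $z$, where $t_0>0$. Let $|\cdot|$ be the maximum norm, and set
$$h=\lceil n^{1/(d+\kappa)}\rceil^{-1},\quad N=nh^d,\quad M=\Big\lceil\frac{12(d+1)}{\kappa^2}\Big\rceil,\quad m=\Big\lceil\frac{6d(d+1)M}{\kappa}\Big\rceil,\tag{5}$$
$$\theta=N^{-1/(2dM)},\qquad r_j=h\theta^{M-j}\quad(0\le j\le M).$$
We take $n$ large enough that $h\le1/4$ and $\theta\le1/20$.

**Step 1: pilots from a nearby cell.** Partition $[0,1]^d$ into cubic cells of side $h$. For each cell $Q$, fix a *donor* cell two positions away in the first coordinate. Divide $[0,1]$ into $\lceil N^{1/3}\rceil$ equal time bins. On each bin, let $\tilde\lambda$ be the number of failures in the donor cell divided by its total time at risk, clipped to $[1/B,B]$, with $0/0=1$. Define $\tilde\gamma$ likewise from the censored cases. All subjects in $Q$ use these pilots in (3).

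**Step 2: punctured weights.** For $z_i\in Q$ and $j<M$, let $\ell^j_{ik}$ be the weights by which a least squares polynomial of degree less than $m$ predicts a value at $z_i$ from
$$\{z_k\in Q:\ r_j\le|z_k-z_i|\le2r_j\}.$$
Define $\ell'^j_{il}$ in the same way from $\{z_l\in Q:3r_j\le|z_l-z_i|\le4r_j\}$. The weights are zero if the fit is singular. Put
$$w^j_{ikl}=\ell^j_{ik}I(l=i)+I(k=i)\ell'^j_{il}-\ell^j_{ik}\ell'^j_{il}.$$
Thus $w^j_{ikl}\ne0$ only if $|z_k-z_l|\ge r_j$. For arrays $P=(P_k)$ and $V=(V_l)$ of processes of bounded variation, define
$$[P,V]^j_i=\sum_{k,l}w^j_{ikl}\int P_k(s-)\,dV_l(s).$$
For continuous processes,
$$\int P_i\,dV_i-[P,V]^j_i=\int\Big(P_i-\sum_k\ell^j_{ik}P_k\Big)\,d\Big(V_i-\sum_l\ell'^j_{il}V_l\Big).\tag{6}$$

**Step 3: iteration.** For $j=0,\dots,M-1$, set
$$A_i^{j+1}=A_i^0-[U^j,A^j]_i^j,\qquad U_i^{j+1}=U_i^0-[A^j,U^j]_i^j.\tag{7}$$

**Step 4: estimating equation.** In each cell, let $\tilde q$ minimize $|\tilde S(t)-(1-\tau)|$ over $[t_0,1]$, and let
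$$\tilde\omega=\tilde\lambda(\tilde q)\Big/\int_0^{\tilde q}\frac{\tilde\lambda}{\tilde S\tilde G}\,dt.$$
A subscript $i$ on a pilot quantity refers to the cell containing $z_i$. The estimator $\hat\beta$ minimizes, over $b\in\mathcal B\cap n^{-1}\mathbb Z^{d+1}$, the Euclidean norm of
$$\Psi_n(b)=\frac1n\sum_{i=1}^n\tilde\omega_ix_i\Big[\tilde S_i(x_i^Tb)\{1+A_i^M(x_i^Tb)\}-(1-\tau)\Big].\tag{8}$$
We also set $\hat J=n^{-1}\sum_i\tilde\omega_i\tilde\lambda_i(\tilde q_i)x_ix_i^T$.

**Remark 1.** Iteration (7) solves (4) by successive substitution, with the two factors of every product evaluated at separate locations. The radii grow, so each factor is computed in a region much smaller than its distance from the other. We can therefore average the error of one factor over the random field while holding the other factor fixed. Each round multiplies the conditional mean of the error by the size of the pilot error. The error itself stays far larger than $n^{-1/2}$, but it becomes almost a martingale difference across cells.

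**Remark 2.** Correcting bias by multilinear statistics is the idea of higher-order influence functions (Robins et al., 2008). Deleting a neighbourhood to weaken dependence is familiar from cross-validation (Burman, Chow and Nolan, 1994), and separating the factors of a product is known in field theory as point splitting. The new element is the nested iteration (7) and its contraction in conditional mean.

### 2.3 Computation

Between consecutive observed times and bin edges, each process in (7) is a polynomial of degree at most $2^M$ in $\exp\{(\tilde\lambda+\tilde\gamma)t\}$. All integrals therefore have closed forms. For fixed $d$ and $\kappa$, the number of operations is polynomial in $n$. No sample splitting or simulation is involved.

## 3 Large sample properties

### 3.1 Notations and assumptions

One of the two conditional laws may be random. It is drawn once, and the subjects are then sampled independently from the resulting population. Conditional independence and (2) hold in every realization, with a fixed $\beta_0$.

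- **A1** The covariate $z$ has a nonrandom density with values in $[1/B,B]$. The vector $\beta_0$ is interior to $\mathcal B$, and $x^Tb\in[t_0,1]$ for all $z$ and all $b\in\mathcal B$.

- **A2** On $[0,1]\times[0,1]^d$, the hazards $\lambda$ and $\gamma$ take values in $[1/B,B]$ and are Hölder continuous of order $\kappa$ in $(t,z)$. Their Hölder constant $H$ has finite moments of all orders.

- **A3** One of $S$ and $G$ is nonrandom. Let $\pi(t|z)$ be the density of the other, and let $\mathcal G(z_0,r)$ be the $\sigma$-field generated by $\{\pi(s|z):s\in[0,1],\ |z-z_0|\ge r\}$. There is a constant $L$ with the following property. For every $z_0$, $r\in(0,1]$ and $t\in[0,1]$, some polynomial $p$ of degree less than $m$, with integrable random coefficients, satisfies
$$E\big|E\{\pi(t|z)\mid\mathcal G(z_0,r)\}-p(z)\big|\le L\,(|z-z_0|/r)^m\quad\text{whenever }|z-z_0|\le r/2.\tag{9}$$

A1 asks for no continuity of the covariate density. A3 concerns the best prediction of the field inside a hole from its values outside. This prediction can be very smooth even when the field is nowhere differentiable. The distribution of the field may depend on the nonrandom law. If both laws are random and independent, one may condition on the law for which (9) is not assumed.

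Put $q(z)=x^T\beta_0$ and
$$\omega(z)=\lambda(q(z)|z)\Big/\int_0^{q(z)}\frac{\lambda}{SG}(t|z)\,dt,\qquad J=E_z\{\omega(z)\lambda(q(z)|z)xx^T\}.$$
Let $A_i^*$ be $A_i^0$ with the pilots replaced by the true functions at $z_i$, and let
$$\psi_i=J^{-1}x_i\,\omega(z_i)A_i^*(x_i^T\beta_0).$$
Given the two laws, the $\psi_i$ are bounded and i.i.d., with mean zero and covariance $J^{-1}$.

### 3.2 Asymptotic normality and efficiency

**Theorem 1** *Fix $d\ge1$ and $\kappa\in(0,1)$. Assume conditional independence, model (2) and A1–A3, with $m$ as in (5). There are constants $c,C>0$ such that, for all large $n$, with probability at least $1-Cn^{-2}$ over the field and the sample,*
$$\Big\|\hat\beta-\beta_0-\frac1n\sum_{i=1}^n\psi_i\Big\|\le Cn^{-1/2-c},\qquad\|\hat J-J\|\le Cn^{-c}.\tag{10}$$
*Consequently, for almost every realization of the field, under i.i.d. sampling from that realization,*
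$$n^{1/2}(\hat\beta-\beta_0)\xrightarrow{D}N(0,J^{-1}),\qquad \hat J\xrightarrow{P}J.\tag{11}$$
*The constants depend only on $d,\kappa,\tau,B,\mathcal B,L$, bounds on the moments of $H$, and the distance from $\beta_0$ to the boundary of $\mathcal B$.*

Wald intervals based on $\hat J$ therefore have asymptotically correct coverage in almost every realized population.

The matrix $J$ is the semiparametric information for $\beta_0$ in model (2). To see this, let $\mathcal M$ be the failure counting-process martingale, so that $A^*=-\int d\mathcal M/(SG)$. A path of hazards with logarithmic derivative $k(t,z)$ has score $\int_0^1k\,d\mathcal M$. Differentiating (2) along the path gives $\lambda(q|z)x^T\dot\beta=-\int_0^qk\lambda\,dt$. Hence the covariance of $\psi$ with the score is $\dot\beta$. Also, $\psi$ is orthogonal to the scores for the censoring and covariate laws.

It remains to check that $\psi$ lies in the tangent space. For small $v$, multiply $\lambda$ by $\exp\{-v^Tx\,\omega(z)I(t\le q)/(SG)\}$. A further factor $1+o(\|v\|)$, depending only on $z$, makes (2) hold with coefficient $\beta_0+v$. This submodel has score $J\psi$, as required.

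### 3.3 The worst case over the same hazards

The next result shows that Theorem 1 cannot follow from the regularity of the realized hazards. Its proof adapts the mixture argument of Robins and Ritov (1997) to constraint (2). The exponent is not claimed to be sharp.

**Theorem 2** *Suppose that $(q_0,0,\dots,0)^T$ is interior to $\mathcal B$ and that $\lambda_0=-\log(1-\tau)/q_0\in(1/B,B)$. Let $\mathcal P$ consist of the nonrandom populations satisfying conditional independence, (2), A1 and A2, with uniform covariates and $H\le1$. There is $c>0$ such that, for all large $n$ and every estimator $\check\beta$,*
$$\sup_{P\in\mathcal P}P\big(\|\check\beta-\beta_0(P)\|\ge cn^{-4\kappa/d}\big)\ge1/4.$$

Thus uniform root-$n$ estimation is impossible when $d>8\kappa$. The random censoring law used in the proof satisfies (9). What violates A3 is that the survival law is built from the same random signs.

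## 4 Examples

**Proposition 1** *Condition (9) holds in each of the following cases, where all derivative bounds are uniform in $t$.*

*(a) $\pi$ is nonrandom, with bounded derivatives in $z$ up to order $m$.*

*(b) $\pi=\pi_0+\sum_{j\ge0}\sum_k\zeta_{jk}(t,z)$, where $\pi_0$ is as in (a) and the $\zeta_{jk}$ are independent with mean zero. Here, for some constants $K,s>0$, each $\zeta_{jk}$ vanishes for $z$ outside a fixed set of diameter at most $K2^{-j}$; each $z$ lies in at most $K$ of these sets per level; and the $z$-derivatives of $\zeta_{jk}$ of order $e\le m$ are bounded by $K2^{j(e-s)}$.*

*(c) $\pi(t|z)=\Phi(t,z,W(z))$, where $W$ is a Matérn Gaussian field of any smoothness $\nu>0$, and $\Phi$ has bounded derivatives in $(z,w)$ up to order $m$.*

**Example 1.** Let $W$ be a Matérn field with $\nu>\kappa$. Let $\varphi$ be smooth and bounded with bounded derivatives, and take
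$$\lambda(t|z)=-\log(1-\tau)\,e^{\varphi(t,z,W(z))}\Big/\int_0^{x^T\beta_0}e^{\varphi(s,z,W(z))}ds.$$
The $\tau$th quantile is linear, while the other quantiles generally inherit the roughness of $W$. The $\kappa$-Hölder norm of $W$ has all moments, by the theorems of Kolmogorov and Fernique. Under A1, and with $B$ large enough, Theorem 1 applies for every nonrandom censoring hazard satisfying A2. Neither $\varphi$ nor the parameters of $W$ need be known.

**Example 2.** Start from any nonrandom population satisfying conditional independence, (2) and A1. Suppose that its hazards are Hölder of order $\kappa'\in(\kappa,1)$ and take values in $(1/B,B)$. Extend the censoring density to $z\in\mathbb R^d$ by projection onto the cube. Expand it in any orthonormal basis of compactly supported $C^m$ wavelets $\phi_{jk}$ (Meyer, 1992). For signs $\epsilon=(\epsilon_{jk})$, define on $t\in[0,1]$
$$g_\epsilon(t|z)=g_{<j_0}(t|z)+\sum_{j\ge j_0}\sum_k\epsilon_{jk}c_{jk}(t)\phi_{jk}(z),$$
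where $g_{<j_0}$ is the coarse part of the expansion. The original density has all signs positive.

**Corollary 1** *In Example 2, for $j_0$ large enough, every $g_\epsilon$ defines a censoring law satisfying A2. With the survival law unchanged, (11) holds for almost every sequence of independent fair signs.*

The estimator knows neither the basis nor the magnitudes of the coefficients. Randomizing an expansion to get past a worst-case regularity threshold goes back to Paley and Zygmund; see Burq and Lebeau (2013) for its use in analysis.

## 5 Concluding remarks

Under A1–A3, linearity at a single quantile supports efficient inference in any fixed dimension, with arbitrarily rough Hölder hazards. Some condition of the kind imposed by A3 is necessary. Independence of the two laws alone would include all nonrandom pairs, and hence the class in Theorem 2.

The limitations are as follows. A rough risk factor shared by failure and censoring can violate A3, and the proof of Theorem 2 shows that the data need not reveal this. The null set in Theorem 1 may depend on the nonrandom law. The inputs $\kappa$ and $B$ must be supplied. Finally, $M$ and $m$ were chosen to keep the proof short and are far too large for routine use. We make no claim about performance at practical sample sizes.

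## 6 Appendix

The constants $c,C>0$ may change from line to line. Put $\sigma=N^{-\kappa/4}$ and $\varepsilon=N^{-\kappa^2/6}$. By (5),
$$N\asymp h^{-\kappa}\asymp n^{\kappa/(d+\kappa)},\qquad nr_j^d\ge N^{1/2},\qquad\sigma^M+\theta^m\le Cn^{-3}.\tag{12}$$
We use the inequalities of Hoeffding, Bernstein and Azuma. We also use the Efron–Stein inequality: for a function $D$ of independent inputs, $\operatorname{Var}D\le\frac12\sum_vE(\Delta_vD)^2$, where $\Delta_v$ is the change when input $v$ is replaced by an independent copy.

Let $\mathcal E_Q$ be the event that $H\le N^{\kappa^2/12}$ and that both pilot hazards of $Q$ are within $C\sigma$ of the true hazards, uniformly over $t\in[0,1]$ and $z\in Q$. Let $\mathcal E=\bigcap_Q\mathcal E_Q$. We first prove three lemmas.

**Lemma 1** *With probability at least $1-Cn^{-3}$, the covariates have the following properties.*

*(i) Each cell contains between $cN$ and $CN$ subjects, and $n^{-1}\sum_ix_ix_i^T\ge cI$.*

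*(ii) For each $j<M$, the weights $\ell^j$ and $\ell'^j$ reproduce polynomials of degree less than $m$. Their entries are at most $CN^{-1/2}$ in absolute value, and their absolute row and column sums are at most $C$.*

*Given any such covariates, $P(\mathcal E^c)\le Cn^{-3}$. On $\mathcal E_Q$, for all $z\in Q$,*
$$|\tilde\omega-\omega(z)|+|\tilde\lambda(\tilde q)-\lambda(q(z)|z)|\le C\varepsilon.\tag{13}$$

**Proof:** Part (i) follows from Bernstein's inequality and A1. For (ii), translate either annulus by $-z_i$ and rescale by $r_j$. Since $4r_j\le h/2$, its intersection with the rescaled cell contains a reflection of $[1,2]^d$ or of $[3,4]^d$. The expected Gram matrix of the rescaled monomials, divided by $nr_j^d$, is therefore bounded below.

Apply Bernstein's inequality entrywise, conditionally on $z_i$, and use $nr_j^d\ge N^{1/2}$. With the stated probability, all the normalized empirical Gram matrices are bounded below, and at most $Cnr_j^d$ subjects lie within $4r_j$ of any $z_i$. Each weight is then at most $C/(nr_j^d)$ in absolute value, which gives (ii).

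Now fix a donor cell and a time bin. The number of failures minus its compensator is a sum of independent, centred, bounded variables with total variance $O(N^{2/3})$. The time at risk is at least $cN^{2/3}$, except with probability $e^{-cN}$. Thus, except with probability $Ce^{-cN^{1/6}}$, the pilot is within $N^{-1/4}$ of an exposure-weighted average of $\lambda$ over the bin and the donor cell.

This average differs from $\lambda(t|z)$, for $t$ in the bin and $z\in Q$, by at most $CH(N^{-\kappa/3}+h^\kappa)$. That is at most $C\sigma$ when $H\le N^{\kappa^2/12}$. The same argument applies to $\gamma$. A union bound and the moment condition on $H$ give $P(\mathcal E^c)\le Cn^{-3}$.

On $\mathcal E_Q$ we have $|\tilde q-q(z)|\le C\sigma$, because the slope of $\tilde S$ is bounded away from zero. The left side of (13) is therefore at most $C(\sigma+H\sigma^\kappa)\le C\varepsilon$. ∎

Until the last step of the proof of Theorem 1, we condition on covariates satisfying Lemma 1. Induction in (7) gives two facts.

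*Locality.* The processes $A_i^j,U_i^j$ depend only on the pilots and on the outcomes of subjects in $Q$ within distance $r_j/4$ of $z_i$. This holds because $4r_j+r_j/4\le r_{j+1}/4$. In particular, the two factors in any term of (7) use disjoint sets of subjects.

*Stability.* The processes $A_i^j,U_i^j$ have total variation at most $C$. Changing the outcome of a subject $v$ in $Q$ changes them by at most $c^j_{iv}$ in total variation. Here we may take the nonrandom matrices
$$c^0=CI,\qquad c^{j+1}=CI+C(I+|\ell^j|+|\ell'^j|)c^j,$$
with entrywise absolute values. Their row and column sums are bounded.

Let $E^*$ denote expectation given the two laws and all observations outside $Q$. Put $a_i^j=E^*A_i^j$ and $u_i^j=E^*U_i^j$. By locality, the factors in (7) are independent under $E^*$. Hence (4) and Fubini's theorem give
$$a_i^{j+1}=a_i+\int u_i\,da_i-[u^j,a^j]_i^j,\qquad u_i^{j+1}=u_i+\int a_i\,du_i-[a^j,u^j]_i^j.\tag{14}$$
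Thus $a_i^j$ and $u_i^j$ depend only on the pilots and on the two laws at points of $Q$ within $r_j/4$ of $z_i$.

Generate the outcomes, up to time 1, by inverse transformation of uniform variables that are independent of the field. For a set $O$ of covariate values, let $\mathcal H(O)$ be generated by all these uniform variables and by the field outside $O$. Write
$$\mathcal H_i^j=\mathcal H(\{z:|z-z_i|<r_j/2\}).$$
Adding the uniform variables does not alter the conditional expectation in (9). The donor cell is at distance $h$ from $Q$, so the pilots of $Q$ are $\mathcal H_i^j$-measurable for all $z_i\in Q$ and $j\le M$.

A dot denotes the right derivative in time. For a function vanishing at zero, write $\|P\|_*=\sup_t|\dot P(t)|$.

**Lemma 2** *For $z_i\in Q$ and $j\le M$, we have $\|a_i^j\|_*+\|u_i^j\|_*\le C$. On $\mathcal E_Q$,*
$$\|a_i^j\|_*+\|u_i^j\|_*\le C\sigma,\qquad\|a_i^M-a_i\|_*\le C/N.\tag{15}$$
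*Moreover,*
$$\sup_tE\big|E\{a_i^M(t)-a_i(t)\mid\mathcal H_i^M\}\big|\le Cn^{-3}.\tag{16}$$

**Proof:** We have $\|\int P\,dV\|_*\le\|P\|_*\|V\|_*$. The norms of $a_i$ and $u_i$ are always bounded, and are at most $C\sigma$ on $\mathcal E_Q$. The bounds on $a_i^j$ and $u_i^j$ follow from (4) and (14).

By (6) and (14),
$$a_i^{j+1}-a_i=\int\Big(u_i-\sum_k\ell^j_{ik}u_k\Big)d\Big(a_i-\sum_l\ell'^j_{il}a_l\Big)-[u^j-u,a^j]^j_i-[u,a^j-a]^j_i.\tag{17}$$
The same identity holds with $a$ and $u$ exchanged. Within a cell, $\|a_i-a_k\|_*+\|u_i-u_k\|_*\le CHh^\kappa$. On $\mathcal E_Q$, the first term of (17) therefore has norm at most $C(Hh^\kappa)^2\le C/N$. The other two terms are at most $C\sigma$ times the largest error at stage $j$. Iterating gives $\|a_i^M-a_i\|_*\le C(N^{-1}+\sigma^M)$, which proves (15).

For (16), define
$$e_j=\max_{z_i\in Q}\sup_t\Big[E\big|E\{\dot a_i^j(t)-\dot a_i(t)\mid\mathcal H_i^j\}\big|+E\big|E\{\dot u_i^j(t)-\dot u_i(t)\mid\mathcal H_i^j\}\big|\Big].$$
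We differentiate (17) and condition each term on $\mathcal H_i^{j+1}$.

The first term becomes a product of two contrasts. The contrast belonging to the nonrandom law is bounded and $\mathcal H_i^{j+1}$-measurable. The other is a linear combination, with bounded pilot-dependent coefficients, of the corresponding contrasts of $\pi(t|\cdot)$ and $\int_0^t\pi(s|\cdot)\,ds$. These contrasts annihilate polynomials of degree less than $m$, have bounded absolute weight, and involve only points within $4r_j$ of $z_i$. Condition (9), with $r=r_{j+1}/2$, bounds the $L^1$ norm of the conditional mean by $C\theta^m$.

The second term is a sum, with bounded total absolute weight, of products
$$\{u_k^j(t)-u_k(t)\}\,\dot a_l^j(t),\qquad |z_k-z_l|\ge r_j,\quad|z_k-z_i|\le4r_j.$$
By locality, $\dot a_l^j(t)$ is $\mathcal H_k^j$-measurable. The hole defining $\mathcal H_k^j$ lies inside the hole defining $\mathcal H_i^{j+1}$, so $\mathcal H_i^{j+1}\subset\mathcal H_k^j$. Conditioning first on $\mathcal H_k^j$ bounds the required $L^1$ norm by
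$$E\Big[\big|E\{u_k^j(t)-u_k(t)\mid\mathcal H_k^j\}\big|\,|\dot a_l^j(t)|\Big]\le C\sigma e_j+CP(\mathcal E^c).$$

The third term consists of products $u_k(t)\{\dot a_l^j(t)-\dot a_l(t)\}$. Conditioning on $\mathcal H_l^j$ gives the same bound. The identity with $a$ and $u$ exchanged is handled in the same way. Therefore
$$e_{j+1}\le C\sigma e_j+C\theta^m+Cn^{-3}.$$
Since $e_0\le C$, (12) gives $e_M\le Cn^{-3}$. Integrating in time proves (16). ∎

**Lemma 3** *Let $\varphi_i$ be bounded scalars and let $t_i\in[0,1]$, all fixed under $E^*$. On $\mathcal E_Q$, the statistic*
$$D=\sum_{z_i\in Q}\varphi_i\{A_i^0(t_i)-A_i^M(t_i)\}$$
*satisfies $\operatorname{Var}^*D\le CN\varepsilon^2$.*

**Proof:** We omit the superscript $M-1$. Then
$$D=\sum_{i,k,l}\varphi_iw_{ikl}\int_{(0,t_i]}U_k(s-)\,dA_l(s).$$
By Lemma 1, the matrix $W_{kl}=\sum_i|w_{ikl}|$ has entries at most $CN^{-1/2}$ and bounded row and column sums.

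Call $Z$ an *average* if it is a fixed linear combination of values or left limits of the $A_l$ and $U_l$, in which the total absolute coefficient $\alpha_l$ on index $l$ satisfies $\sum_l\alpha_l\le C$ and $\max_l\alpha_l\le CN^{-1/2}$. By (15), $|E^*Z|\le C\sigma$. By stability and the Efron–Stein inequality,
$$\operatorname{Var}^*Z\le\sum_v\Big(\sum_l\alpha_lc_{lv}\Big)^2\le CN^{-1/2}.$$
Every average therefore satisfies $E^*Z^2\le C\varepsilon^2$.

Now resample subject $v$. In each term of $D$, at most one factor changes. Integration by parts gives
$$\Delta_vD=\sum_l\int_{(0,1]}Z_l(s)\,d\Delta_vA_l(s)+\sum_k\int_{(0,1]}Z'_k(s)\,d\Delta_vU_k(s),$$
where
$$Z_l(s)=\sum_{i,k}\varphi_iw_{ikl}I(s\le t_i)U_k(s-),\qquad Z'_k(s)=\sum_{i,l}\varphi_iw_{ikl}I(s\le t_i)\{A_l(t_i)-A_l(s)\}.$$
For each $s$ these are averages, by the bounds on $W$. By locality, $Z_l$ is independent of $\Delta_vA_l$, and $Z'_k$ is independent of $\Delta_vU_k$. Conditioning on the integrator and applying Minkowski's inequality gives
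$$\{E^*(\Delta_vD)^2\}^{1/2}\le C\varepsilon\sum_lc_{lv}\le C\varepsilon.$$
There are at most $CN$ subjects in $Q$, so a second application of the Efron–Stein inequality completes the proof. ∎

**Proof of Theorem 1:** Write $t_i=x_i^Tb$ and $\bar\psi=n^{-1}\sum_i\psi_i$. Since $\tilde S_i(1+a_i)=S(\cdot|z_i)$, we can write (8) as
$$\Psi_n(b)=-\Gamma_n(b)(b-\beta_0)+(1-\tau)J\bar\psi+\frac1n\sum_QK_Q(b)+\frac1n\sum_QR_Q(b).\tag{18}$$
Here $\Gamma_n(b)=n^{-1}\sum_i\tilde\omega_i\bar f_ix_ix_i^T$, where $\bar f_i$ is the average failure density at $z_i$ between $x_i^T\beta_0$ and $t_i$, and
$$K_Q(b)=\sum_{z_i\in Q}\tilde\omega_ix_i\tilde S_i(t_i)(a_i^M-a_i)(t_i),$$
$$R_Q(b)=\sum_{z_i\in Q}x_i\big\{\tilde\omega_i\tilde S_i(t_i)(A_i^M-a_i^M)(t_i)-(1-\tau)\omega(z_i)A_i^*(x_i^T\beta_0)\big\}.$$
Divide the cells into $5^d$ classes according to their coordinates modulo 5.

*The bias terms.* Let $Q^+$ be the open $h/2$-neighbourhood of $Q$. If $Q'\ne Q$ is in the same class, both $Q'$ and its donor lie outside $Q^+$. Hence $K_{Q'}(\beta_0)$ is $\mathcal H(Q^+)$-measurable. Also, $\mathcal H(Q^+)\subset\mathcal H_i^M$ for $z_i\in Q$, so (16) gives
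$$E\big\|E\{K_Q(\beta_0)\mid\mathcal H(Q^+)\}\big\|\le CNn^{-3}.\tag{19}$$
By Lemma 2, $\|K_Q(\beta_0)\|$ is always at most $CN$, and is at most a constant $C_1$ on $\mathcal E$. Replace $K_Q(\beta_0)$ by zero whenever its norm exceeds $C_1$. This changes nothing on $\mathcal E$, and it preserves (19) because $P(\mathcal E^c)\le Cn^{-3}$.

Order the $O(n/N)$ cells of a class, and subtract from each truncated term its conditional mean given the preceding truncated terms. By (19) and Markov's inequality, the norms of these conditional means sum to at most 1, except with probability $Cn^{-2}$. Azuma's inequality applies to the remaining bounded martingale differences. Finally, (15) shows that $K_Q$ is Lipschitz in $b$ with constant $C$ on $\mathcal E$. So, except with probability $Cn^{-2}$,
$$\frac1n\Big\|\sum_QK_Q(b)\Big\|\le C\Big(\frac{\log n}{nN}\Big)^{1/2}+\frac CN\|b-\beta_0\|\qquad\text{for all }b\in\mathcal B.\tag{20}$$

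*The sampling terms.* We have $E^*R_Q(b)=0$ and $\|R_Q(b)\|\le CN$. On $\mathcal E_Q$, the pilot bounds and (13) give
$$E^*\big\{\tilde\omega_i\tilde S_i(t_i)A_i^0(t_i)-(1-\tau)\omega(z_i)A_i^*(x_i^T\beta_0)\big\}^2\le C(\varepsilon^2+\|b-\beta_0\|).$$
The last term accounts for the change of endpoint, including a possible failure between $t_i$ and $x_i^T\beta_0$. These variables are independent over $i$ under $E^*$. Together with Lemma 3, this yields $E^*\|R_Q(b)\|^2\le CN(\varepsilon^2+\|b-\beta_0\|)$.

Condition on the two laws and on all observations outside the cells of one class. This fixes the pilots of those cells, and the variables $R_Q(b)I(\mathcal E_Q)$ are then independent and centred. Apply Bernstein's inequality and a union bound over the $O(n^{d+1})$ grid points. Except with probability $Cn^{-2}$, at every grid point,
$$\frac1n\Big\|\sum_QR_Q(b)\Big\|\le C\Big\{\frac{(\varepsilon^2+\|b-\beta_0\|)\log n}{n}\Big\}^{1/2}+\frac{CN\log n}{n}.\tag{21}$$

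*Conclusion.* We now remove the conditioning on the covariates. Put $\eta_n=(\log n/n)^{1/2}$. By Hoeffding's inequality given the two laws, except with probability $Cn^{-2}$, we have $\|\bar\psi\|\le C\eta_n$ and
$$\Big\|n^{-1}\sum_i\omega(z_i)\lambda(q(z_i)|z_i)x_ix_i^T-J\Big\|\le C\eta_n.$$
With (13), this gives the bound on $\hat J$ in (10).

Work on the intersection of all these events. At a grid point nearest to $\beta_0$, (18), (20) and (21) give $\|\Psi_n\|\le C\eta_n$. Hence $\|\Psi_n(\hat\beta)\|\le C\eta_n$. Since $\Gamma_n(b)\ge cI$ for every $b\in\mathcal B$, the same three displays give $\|\hat\beta-\beta_0\|\le C\eta_n$.

For $\|b-\beta_0\|\le C\eta_n$, (13) and A2 give
$$\|\Gamma_n(b)-(1-\tau)J\|\le C\{\varepsilon+(1+H)\eta_n^\kappa\}\le Cn^{-c}.$$
Also $N\log n/n\le Cn^{-1/2-c}$, because $\kappa/(d+\kappa)<1/2$. Uniformly over the grid points in this neighbourhood,
$$\Psi_n(b)=(1-\tau)J\{\bar\psi-(b-\beta_0)\}+O(n^{-1/2-c}).$$
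Comparing $\hat\beta$ with a grid point nearest to $\beta_0+\bar\psi$, and using $J\ge cI$, proves (10).

The exceptional probabilities are summable in $n$. By Fubini's theorem, so are their conditional versions for almost every realization of the field. For each such realization, the central limit theorem for the $\psi_i$ gives (11). ∎

**Proof of Theorem 2:** The reference population has $S_0(t)=e^{-\lambda_0t}$ and $G_0(t)=e^{-t}$ at every $z$. Define $\eta$ by $(4\eta)^d=n^{-2}$. Take a smooth $\phi$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\phi(z-k)^2=1$. With independent fair signs $\epsilon_k$, put
$$\zeta(z)=\sum_k\epsilon_k\phi(z/\eta-k).$$
Then $\zeta$ is bounded, $E\zeta(z)=0$ and $E\zeta(z)^2=1$.

Let $\chi_1,\chi_2,\chi_3$ be smooth steps that rise from 0 to 1 on three successive disjoint subintervals of $(0,q_0)$. With $\rho=c_0\eta^\kappa$, set $S=S_0(1+a)$ and $G=G_0(1+u)$, where
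$$a=\rho\zeta(\chi_1-\chi_3)+\frac{\rho^2}{1-\rho^2}\chi_3,\qquad u=(\rho\zeta-\rho^2)\chi_2.$$
The hazards are $\lambda_0-\dot a/(1+a)$ and $1-\dot u/(1+u)$. For small $c_0$ they satisfy A2 with $H\le1$. For $t\ge q_0$ we have $S=S_0/(1-\rho^2)$. So every realization satisfies (2), with zero slopes and intercept $q_0-\lambda_0^{-1}\log(1-\rho^2)$.

A direct check on each of the three subintervals gives
$$E\{\dot a(1+u)\}=E\{\dot u(1+a)\}=0.$$
Hence $E\{(1+a)(1+u)\}=1$, $E(\dot SG)=\dot S_0G_0$ and $E(S\dot G)=S_0\dot G_0$. After averaging over the signs, a single observation therefore has exactly the reference law at every $z$.

With probability at least $1/2$, no two covariates are within distance $2\eta$, and then different subjects involve disjoint sets of signs. The total variation distance between the mixed sample law and the reference sample law is thus at most $1/2$. The two intercepts differ by at least $\rho^2/\lambda_0\asymp n^{-4\kappa/d}$. The two error probabilities of any test sum to at least $1/2$, which proves the claim. ∎

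**Proof of Proposition 1:** By the tower property, it suffices to verify (9) with any $\sigma$-field containing $\mathcal G(z_0,r)$. Part (a) is Taylor's theorem.

For (b), condition on all $\zeta_{jk}$ whose supporting set is not contained in the hole. The other terms have conditional mean zero. A retained term that does not vanish on $\{|z-z_0|\le r/2\}$ has a supporting set of diameter at least $r/2$, so $2^j\le2K/r$. The derivatives of order $m$ of the conditional mean are therefore $O(r^{-m})$ there, and Taylor's theorem applies.

For (c) we use the finite range decomposition of Bauerschmidt (2013). The spectral density of $W$ is proportional to $(\mu^2+\|\xi\|^2)^{-s}$, where $\mu>0$ and $s=\nu+d/2$. Choose a nonzero, even, nonnegative Schwartz function $\phi$ whose Fourier transform is supported in $[-1,1]$. A change of variable gives
$$(\mu^2+\|\xi\|^2)^{-s}=c\int_0^\infty v^{2s-1}\phi\big(v\sqrt{\mu^2+\|\xi\|^2}\big)\,dv.$$
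By finite propagation speed for the Klein–Gordon equation, the integrand has a Fourier transform supported in the Euclidean ball of radius $v$.

Splitting the integral at $v=r/4$ represents $W$ as a sum $W_1+W_2$ of independent stationary Gaussian fields. The field $W_1$ has range at most $r/4$. The field $W_2$ is smooth, and its derivatives of order $e$ have variance at most
$$C\int_{r/4}^1v^{2\nu-2e-1}dv+C\le Cr^{-2e}.$$
Condition on $W_2$ and on $W_1$ outside the hole. For $|z-z_0|\le r/2$, the conditional mean of $\pi(t|z)$ is $\bar\Phi(t,z,W_2(z))$, where $\bar\Phi(t,z,w)=E\Phi(t,z,w+W_1(0))$. By the chain rule and Gaussian moment bounds, its derivatives of order $m$ in $z$ have $L^1$ norm $O(r^{-m})$. Taylor's theorem with integral remainder gives (9). ∎

**Proof of Corollary 1:** Normalize the wavelets to have supremum norm one. They have mean zero, so Hölder continuity gives
$$|c_{jk}(t)|\le C2^{-j\kappa'},\qquad|c_{jk}(t)-c_{jk}(t')|\le C|t-t'|^{\kappa'}.$$
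Changing signs alters the density by at most $C2^{-j_0\kappa'}$. For large $j_0$, every $g_\epsilon$ is therefore a subdensity on $[0,1]$ whose hazard lies in $[1/B,B]$. Its remaining mass may be placed anywhere after time 1.

The increments of the fine part of $g_\epsilon$ are bounded by
$$C\sum_j\Big[2^{-j\kappa'}\min(1,2^j|z-z'|)+\min(2^{-j\kappa'},|t-t'|^{\kappa'})\Big]\le C(|z-z'|+|t-t'|)^\kappa,$$
and the coarse part obeys the same final bound. Hence A2 holds with a nonrandom bound on $H$. Proposition 1(b) gives A3, and Theorem 1 applies. ∎
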